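\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}[theorem]{Open Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cut}{cut}

\title{The Exact SIS Epidemic Under Sparsification:\\
Nearly Tight $n^{3/2}$ Bounds over Polylogarithmic Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

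\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for sparsified SIS epidemics concern the mean-field threshold $1/\lambda_1$. We treat the Markov process itself. A \emph{scenario} asks whether infection from a given source reaches a given target, both lying within a time horizon $T$. Every undirected weighted graph on $n$ vertices has a random reweighted subgraph with
\[
\tO\bigl((nT)^{3/2}/\eps\bigr)
\]
edges in expectation that, with high probability, preserves any prescribed scenario at all infection rates, up to an additive error $\eps$ and a factor $1\pm\eps$ in the rate. For polylogarithmic horizons, polynomially many scenarios and $n^{-1/2}\le\eps\le1/20$, this is optimal up to logarithms: $\Omega(n^{3/2}/(\eps\log^3n))$ edges can be necessary, even if new edges are allowed. The obstruction is reinfection along an edge that has already been used. We also show that subgraphs can need $\Omega(nT)$ edges for $T\le n$, and that with self-infection at rate $g$, prescribed stationary infection probabilities are preserved with $\tO(n/(\eps g)^2)$ edges.
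\end{abstract}

\section{Introduction}\label{sec:intro}

Dense contact networks are expensive to simulate, and a common remedy is to replace them by a sparse reweighted subgraph. Effective-resistance sampling~\cite{ss} preserves the Laplacian with nearly linearly many edges, and it reproduces SIR epidemics well in experiments~\cite{msm}. For the SIS model, Steier~\cite{steier} bounds the resulting change in the adjacency spectral radius $\lambda_1$, and so in the mean-field threshold $1/\lambda_1$. As he points out, this threshold belongs to an approximation. The object being simulated is a Markov chain on $2^n$ states, also called the contact process. This leaves the underlying question open:

\begin{quote}
\emph{How many edges must be kept to preserve the infection probabilities of the exact SIS process on an arbitrary network?}
\end{quote}

\noindent We know of no earlier theorem on this question for general graphs. Mercier~\cite{mercier} compares effective resistance numerically with the probability that an edge transmits in the SI model. Pereira, Costa and Rocha~\cite{pcr} evaluate distance backbones on SI dynamics, and Fitz-Gibbon et al.~\cite{fjzbm} optimize sparsifiers for linear diffusion and test them on coupled oscillators. Parchas et al.~\cite{parchas} sparsify graphs with random edges and evaluate reliability queries experimentally. Feng, Fu and Guo~\cite{ffg} reduce the total edge probability of a reliability instance by contraction. None of these settings involves reinfection.

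Reinfection changes the problem. Sampling replaces many light edges by a few heavy ones. This preserves the rate at which a vertex infects others, but it raises the chance that the infection later comes back along the same edge. We call two essential uses of one edge an \emph{echo}, after the echo-chamber effect discussed in~\cite{ssm}. Echoes are of second order in the edge weights, so unbiased sampling does not cancel them. We show that they cost a factor of about $\sqrt n$ in the number of edges, and no more.

\paragraph{Contributions.}
Our main result (Theorems~\ref{thm:main} and~\ref{thm:lower}) determines the worst-case size of an SIS sparsifier for polynomially many prescribed scenarios over a polylogarithmic horizon. For $n^{-1/2}\le\eps\le1/20$ it is $n^{3/2}/\eps$, up to logarithmic factors.

\begin{enumerate}[label=(\alph*),nosep]
\item \emph{Upper bound.} Sampling edges by first-passage times gives $\tO((nT)^{3/2}/\eps)$ edges for horizon $T$. No assumption is made on degrees, weights, spectral gap or delocalization. The sampler knows neither the scenario nor the infection rate. The key step bounds all echoes by the square root of the first-order sensitivity (Theorem~\ref{thm:echo}).
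\item \emph{Lower bounds.} Over a horizon $O(\log n)$, some weighted graphs need $\Omega(n^{3/2}/(\eps\log^3n))$ edges. For subgraphs, a polynomial dependence on $T$ is also unavoidable (Proposition~\ref{prop:horizon}).
\item \emph{Self-infection.} If vertices are also infected from outside at rate $g$, then $\tO(n/(\eps g)^2)$ edges preserve the stationary probability that a prescribed set is infected (Theorem~\ref{thm:self}).
\item \emph{Comparison with Laplacian sparsification.} Our sparsifiers can be made to preserve the Laplacian and $\lambda_1$ too. These two guarantees alone do not control the exact process (Section~\ref{sec:comparison}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:prelim} defines scenarios, and Section~\ref{sec:sampling} describes the sampler. Section~\ref{sec:second} estimates the effect of one sampled edge. Section~\ref{sec:main} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:comparison} returns to spectral guarantees, and Section~\ref{sec:discussion} lists open problems.

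\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E,w)$ be an undirected graph with positive weights and $n\ge2$ vertices. We identify a graph with its weight vector, so $\beta G$ means $\beta w$. The total weight leaving $X\subseteq V$ is $\cut_G(X)$. The letters $c,C$ denote positive absolute constants that may change between uses, and $\tO$ hides powers of logarithms of all parameters.

We use Harris's graphical representation~\cite{harris,liggett}. Given edge rates $r=(r_e)$, place \emph{marks} (recoveries) at rate $1$ on the time line of each vertex. For each edge $e=uv$, place \emph{arrows} $u\to v$ and $v\to u$, each at rate $r_e$. All these Poisson processes are independent. A \emph{path} runs forward in time along vertex lines and may jump along arrows. It may start at a mark but may not run into one. The SIS process on $G$ with infection rate $\beta$ corresponds to $r=\beta w$.

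\begin{definition}[Scenario]
Let $T\ge1$ be an integer. A \emph{scenario} of horizon $T$ is a pair $Q=(\cS,\cT)$ of finite unions of sets $\{v\}\times[a,b]$ with $0\le a\le b\le T$. A \emph{crossing} is a path from the source $\cS$ to the target $\cT$. Its probability under rates $r$ is $\Phi_Q(r)$, or just $\Phi(r)$.
\end{definition}

For example, take $\cS=S\times\{0\}$. The target $\{v\}\times\{t\}$ gives the probability that $v$ is infected at time $t$ when $S$ is infected initially. The target $\{v\}\times[0,t]$ gives the distribution function of the first infection time of $v$. The target $V\times\{t\}$ gives the survival probability.

\begin{definition}[Preservation]
A weighted graph $H$ on $V$ \emph{$\eps$-preserves} $Q$ if, for every $\beta>0$,
\begin{equation}\label{eq:preserve}
\Phi_Q\bigl((1-\eps)\beta G\bigr)-\eps\;\le\;\Phi_Q(\beta H)\;\le\;\Phi_Q\bigl((1+\eps)\beta G\bigr)+\eps .
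\end{equation}
\end{definition}

Let $\xi$ be the set of space-time points reachable from $\cS$, and let $\zeta$ be the set of points from which $\cT$ is reachable. Their sections at time $s$ are $\xi_s,\zeta_s\subseteq V$. Reversing time and all arrows preserves the law, so $\zeta$ is an SIS process run backward. Let $\cN$ be the event that there is no crossing, that is, $\xi\cap\zeta=\emptyset$.

A \emph{potential arrow} $x=(u\to v,s)$ has tail $(u,s)$ and head $(v,s)$. It is \emph{pivotal} if $\cN$ holds, its tail is in $\xi$ and its head is in $\zeta$. Let $\Lambda_e\le 2T$ be the Lebesgue measure of the pivotal potential arrows on $e$.

We use two standard facts about Poisson processes~\cite[Chapters 4 and 19]{lp}. The first is Russo's formula: $\Phi$ is continuously differentiable and $\partial_e\Phi=\E\Lambda_e$. The second is Mecke's formula: for a Poisson process $\omega$ of intensity $\nu$ and $h\ge0$,
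\[
\E\sum_{x\in\omega}h(x,\omega)=\int\E\,h(x,\omega+x)\,\nu(dx),
\]
and likewise for tuples of distinct points.

\section{First-Passage Sampling}\label{sec:sampling}

Give each edge $f$ an independent exponential length of rate $r_f$, and let $\dist_r(e)$ be the resulting distance between the ends of $e$. By memorylessness, this has the law of the time needed to get from one end to the other along arrows when marks are ignored. Call numbers $(t_e)_{e\in E}$ \emph{admissible} if $\Pr[\dist_w(e)\le t_e]\ge1/2$ for every $e$. The Markov property then gives
\begin{equation}\label{eq:tail}
\Pr[\dist_w(e)>jt_e]\le2^{-j}\qquad(j=1,2,\dots).
\end{equation}
The next lemma plays the role that Foster's theorem plays in~\cite{ss}.

\begin{lemma}[Total passage time]\label{lem:foster}
We have $\sum_ew_e\,\E\dist_w(e)=O(n\log n)$. In particular, $t_e=2\,\E\dist_w(e)$ is admissible and satisfies $\sum_e w_et_e=O(n\log n)$.
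\end{lemma}

\begin{proof}
Let $X_e$ be the length of $e$, and let $Y_e$ be the distance between its ends in $G-e$. These are independent, so $w_e\E\min(X_e,Y_e)=\E[1-e^{-w_eY_e}]$.

Put $s=2\lceil\log_2n\rceil$ and build the greedy spanner of~\cite{addjs}: scan the edges by increasing length, and keep $e$ if the current distance between its ends exceeds $sX_e$. The result has girth greater than $s+1$, and hence $O(n)$ edges. It contains $e$ whenever $sX_e<Y_e$. By concavity, this event has probability
\[
\E[1-e^{-w_eY_e/s}]\ge s^{-1}\E[1-e^{-w_eY_e}].
\]
Summing over $e$ proves the bound. Admissibility follows from Markov's inequality.
\end{proof}

\begin{definition}[First-passage sampling scheme]\label{def:scheme}
Fix $\eps,\delta\in(0,1/2]$, a horizon $T$, admissible $(t_e)$ and a number $F\ge\max\{n,\sum_ew_et_e\}$. Let $C_0$ be a sufficiently large absolute constant, put $L=\log(FT/(\eps\delta))$, and choose $\eta>0$.
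\begin{enumerate}[nosep]
\item Set $W_e=\eta/(C_0Lt_e)$.
\item As a parameter $\theta$ runs over $[0,1]$, let copies of each edge $e$ arrive independently at Poisson rate $w_e/W_e$. Each copy has weight $W_e$.
\item Let $H^\theta$ be the sum of the copies that have arrived by $\theta$, and output $H=H^1$.
\end{enumerate}
\end{definition}

The expected number of copies is at most $\bar m=C_0LF/\eta$. We use one of two choices of $\eta$:
\begin{align}
\eta&=\frac{\eps}{C_0F^{1/2}T^{3/2}L}, &&\text{where }\eps\ge n^{-1/2};\label{eq:eta1}\\
\eta&=\frac{\eps^2g}{C_0TL}, &&\text{where }g\in(0,1)\text{ and }T=\lceil g^{-1}\log(1/\eps)\rceil.\label{eq:eta2}
\end{align}
In both cases
\begin{equation}\label{eq:small}
T\eta\le\frac{\eps^2}{C_0L},\qquad \bar m\le C_0^2e^{5L}.
\end{equation}

Call a rate vector $r$ \emph{$\beta$-fast} if $\Pr[\dist_r(e)\le4t_e/\beta]\ge1/8$ for every $e\in E$. This property is kept when rates increase, and it holds for $r=\beta w/4$. Let $\cG$ be the event that $H^{1/2}$ is $1$-fast. On $\cG$, the vector $\beta H^{1/2}$ is $\beta$-fast for every $\beta$.

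\begin{lemma}[The half sample is fast]\label{lem:fast}
$\Pr[\cG^c]\le e^{-4L}$.
\end{lemma}

\begin{proof}
Put $h=\lceil40L\rceil$ and $a_f=4t_f\lceil\log_2(4n^2)\rceil$. By \eqref{eq:small}, $hW_fa_f\le\log2$. Give every copy in $H^{1/2}$ of an edge $f$ a list of $h$ independent exponential lengths of rate $W_f$. The $i$th entries define the $i$th \emph{replica}. Given $H^{1/2}$, the replicas are independent first-passage models on it.

Discard all but the smallest entry of each list. This can only increase distances. By the marking theorem, the remaining lengths on $f$ in replica $i$ form Poisson processes that are independent over $(f,i)$. Their intensity is $\frac12w_fe^{-hW_fx}\,dx$, which is at least $\frac14w_f\,dx$ on $[0,a_f]$.

Fix $e$ and consider the model with rates $w/4$. By \eqref{eq:tail}, with probability at least $1/4$ we have both $\dist(e)\le4t_e$ and $\dist(f)\le a_f$ for all $f$. An edge $f$ on a shortest path has length $\dist(f)$. So on this event the ends of $e$ are joined within distance $4t_e$ using only lengths in the ranges $[0,a_f]$.

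Hence the probability that all $h$ replicas have $\dist(e)>4t_e$ is at most $(3/4)^h$. If $q$ is the conditional probability of $\dist(e)\le4t_e$ given $H^{1/2}$, this says that $\E(1-q)^h\le(3/4)^h$. Therefore $\Pr[q<1/8]\le(6/7)^h\le e^{-6L}$. Sum over the at most $e^{2L}$ edges.
\end{proof}

A \emph{window} is one of the intervals $[j-1,j]$, $1\le j\le T$. The \emph{exposure} of an edge to $\xi$ in a window is the time during which exactly one of its ends lies in $\xi_s$. Exposure to $\zeta$ is defined in the same way.

\begin{lemma}[Exposure]\label{lem:exposure}
Let $r$ be $\beta$-fast. In every scenario, each exposure $X$ of an edge $e$ satisfies $\Pr[X>xt_e/\beta]\le Ce^{-cx}$ for all $x\ge0$.
\end{lemma}

\begin{proof}
By time reversal it suffices to treat $\xi$. Put $\tau=4t_e/\beta$. If $\tau\ge1$ then $X\le\tau$, so assume $\tau<1$. Let $e=uv$. By symmetry it suffices to bound the time with $u\in\xi_s$ and $v\notin\xi_s$.

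At the first such time $s$ in the window, start a \emph{trial} of duration $\tau$. Start the next trial at the first such time that is at least $s+\tau$, and so on. A trial succeeds if there is a path from $(u,s)$ to $(v,s+\tau)$. Given the past, a suitable route along arrows exists with probability at least $1/8$. It is free of marks with probability $e^{-\tau}\ge1/e$.

After a success, no new trial starts until $v$ has a mark. So the number of successes is at most one more than the number of marks on $v$ in the window, which is Poisson with mean $1$. The number of trials therefore has an exponential tail with absolute constants. The time to be bounded is at most $\tau$ times this number.
\end{proof}

Put $\ell_e=C_0Lt_e/\beta$. For $\beta$-fast rates, every exposure of $e$ has second moment at most $\ell_e^2$. Let $\cB$ be the event that some edge $e$ has exposure greater than $\ell_e$, to $\xi$ or to $\zeta$, in some window. Then $\Pr[\cB]\le b:=Cn^2Te^{-cC_0L}$. For large $C_0$, \eqref{eq:small} gives
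\begin{equation}\label{eq:bad}
\bar m\sqrt b\le\eps/100 .
\end{equation}

\section{Second-Order Bounds}\label{sec:second}

In this section we fix a scenario, a number $\beta>0$ and a $\beta$-fast rate vector $r$ supported on $E$. One more copy of $e$ raises $r_e$ by $\rho_e=\beta W_e$, and $\rho_e\ell_e=\eta$. Define
\[
\Delta_e=\Phi(r+\rho_e\mathbf 1_e)-\Phi(r),\qquad
D=\sum_e\frac{w_e}{W_e}\Delta_e,\qquad
I=\sum_e\beta w_e\,\partial_e\Phi(r).
\]
Thus $D$ is the rate at which sampling increases $\Phi$, and $I$ is its linear approximation.

\subsection{The First-Order Term}

Realize the rates $r+\rho_e\mathbf 1_e$ by adding independent \emph{extra} arrows on $e$. An extra arrow is \emph{effective} if it adds a vertex to the backward process of the enlarged configuration. Deleting the other extra arrows does not change that process. Let $N_e$ be the number of effective extra arrows.

\begin{lemma}[One copy]\label{lem:first}
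For every $j\ge1$ we have $\Pr[N_e\ge j]\le(T\eta)^j$. Moreover,
\begin{equation}\label{eq:first}
0\le\Delta_e\le T\eta,\qquad D\ge(1-\eps/8)I-\eps/16 .
\end{equation}
\end{lemma}

\begin{proof}
In reversed time, effective arrows arrive at rate $\rho_e$ while exactly one end of $e$ is in the backward process. The enlarged rates are $\beta$-fast, so $\E N_e\le\rho_eT\ell_e=T\eta$. This holds for every target. We may therefore restart at each effective arrow, adding the current state to the target, and the strong Markov property gives the first claim. In particular $\Delta_e\le\Pr[N_e\ge1]\le T\eta$.

A pivotal extra arrow creates a crossing, so $\Delta_e\ge\E[1-e^{-\rho_e\Lambda_e}]$. Also $\Lambda_e$ is at most the total exposure of $e$ to $\zeta$. Hence $\E\Lambda_e^2\le(T\ell_e)^2$ and $\Pr[\Lambda_e>T\ell_e]\le b$. By Cauchy--Schwarz,
\[
\Delta_e\ge(1-T\eta)\,\rho_e\E[\Lambda_e;\Lambda_e\le T\ell_e]\ge(1-T\eta)\,\rho_e\partial_e\Phi-\sqrt b .
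\]
Multiply by $w_e/W_e$, sum, and use \eqref{eq:small} and \eqref{eq:bad}.
\end{proof}

\subsection{The Echo Term}

An ordered pair $(x,y)$ of potential arrows is \emph{in series} if $\cN$ holds and:
\begin{enumerate}[label=(\roman*),nosep]
\item the tail of $x$ is in $\xi$ and its head is not in $\zeta$;
\item the head of $y$ is in $\zeta$ and its tail is not in $\xi$;
\item there is a path from the head of $x$ to the tail of $y$.
\end{enumerate}
Two potential arrows are in series, in some order, exactly when they create a crossing together but neither does so alone. In that case the head of $x$ is not in $\xi$ and the tail of $y$ is not in $\zeta$. So $x$ occurs while its edge is exposed to $\xi$, and $y$ occurs while its edge is exposed to $\zeta$.

Let $\Gamma_e$ be the Lebesgue measure of the pairs in series with both arrows on $e$. These are the echoes. Put
\[
M=\sum_e\beta w_e\Gamma_e/\ell_e .
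\]
The exposure bounds alone give only $M=\tO(nT^2)$ on $\cB^c$. To do better, we show that many echoes force many pairs in series on \emph{different} edges, and that those pairs are counted by $I$.

\begin{theorem}[Echo bound]\label{thm:echo}
If $r\ge\kappa\beta w$ with $\kappa>0$, then $\E[M;\cB^c]\le(20\,nT^3I/\kappa)^{1/2}$.
\end{theorem}

\begin{proof}
Let $\mu$ be the measure on potential arrows that has density $\beta w_e$ on each direction of $e$. Thus $I=\E\,\mu\{\text{pivotal arrows}\}$. Cut the line of each vertex $v$ at its marks and at integer times, and let $J_v$ be the number of \emph{pieces}. Then $J_v-T$ is Poisson with mean $T$, so $\E J_v^2\le5T^2$. Define
\[
P_v=(\mu\otimes\mu)\{(x,y)\text{ in series}:\text{ the head of $x$ is on $v$, and the edge of $y$ contains $v$}\}.
\]

\textbf{Step 1: Exchanging the arrows of two echoes.}
Assume $\cB^c$. Fix a piece $\sigma$ of $v$ and a window $j$. Consider the echoes $(x,y)$ with the head of $x$ in $\sigma$ and with $y$ in window $j$. Let $\pi$ be the measure on them that has density $\beta w_e/\ell_e$ on edge $e$, and let $a_{\sigma,j}$ be its total mass. Then $M=\sum_{\sigma,j}a_{\sigma,j}$, summed over the pieces of all vertices.

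Given $x$ on $e$, the possible $y$ have Lebesgue measure at most $\ell_e$, by the bound on exposure to $\zeta$. Given $y$, the possible $x$ also have measure at most $\ell_e$, because $\sigma$ lies within one window. So both marginals of $\pi$ are at most $\mu$.

Take two such echoes $(x,y)$ and $(x',y')$, with $x$ no later than $x'$. The piece $\sigma$ has no interior mark, so there is a path from the head of $x$ to the head of $x'$, and on to the tail of $y'$. Hence $(x,y')$ is in series. The edge of $y'$ is the edge of $x'$, so it contains $v$. Under $\pi\otimes\pi$, at least half of the mass has $x$ no later than $x'$. The marginal bounds give
\[
\tfrac12a_{\sigma,j}^2\le(\mu\otimes\mu)\{(x,y')\text{ counted in }P_v:\text{ head of $x$ in $\sigma$, $y'$ in window $j$}\}.
\]
These sets are disjoint up to null sets. Summing over $j$ and the pieces of $v$ gives $\sum_{\sigma,j}a_{\sigma,j}^2\le2P_v$. This sum has $TJ_v$ terms, so two applications of Cauchy--Schwarz yield
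\begin{equation}\label{eq:cs}
M\le\sum_v(2TJ_vP_v)^{1/2}\le\Bigl(2T\sum_vJ_v^2\Bigr)^{1/2}\Bigl(\sum_v\frac{P_v}{J_v}\Bigr)^{1/2}\qquad\text{on }\cB^c .
\end{equation}

\textbf{Step 2: Charging pairs to pivotal arrows.}
Let $\omega$ be the configuration. Its arrows have intensity at least $\kappa\mu$, and $J_v$ depends only on the marks. Mecke's formula in the variable $x$ gives
\[
\kappa\,\E\sum_v\frac{P_v}{J_v}\le\E\int\sum_{v}\frac{\#\{x\in\omega\text{ with head on }v:\ (x,y)\text{ in series in }\omega-x\}}{J_v}\,\mu(dy),
\]
where the inner sum is over the two ends $v$ of the edge of $y$.

Suppose that some $x$ is counted. Then $y$ is pivotal in $\omega$, and every counted $x$ lies on every path in $\omega$ from $\cS$ to the tail of $y$. One such path enters each piece of $v$ at most once, because a path that returns to a piece could have stayed on it. So at most $J_v$ arrows $x$ are counted. It follows that $\E\sum_vP_v/J_v\le2I/\kappa$.

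\textbf{Step 3: Conclusion.}
Take expectations in \eqref{eq:cs}, apply Cauchy--Schwarz, and use $\E\sum_vJ_v^2\le5nT^2$.
\end{proof}

\begin{corollary}[Remainder bound]\label{cor:remainder}
Let $\eta$ be given by \eqref{eq:eta1}, and let $r\ge\kappa\beta w$ with $\kappa>0$. Then
\begin{equation}\label{eq:upper}
D\le(1+\eps/8)I+\frac{\eps}{16}+\frac{\eps}{32\kappa L}.
\end{equation}
\end{corollary}

\begin{proof}
Suppose that the extra arrows on $e$ create a crossing and that $N_e\le2$. Then one extra arrow is pivotal, or two are in series. By Mecke's formula and Lemma~\ref{lem:first},
\[
\Delta_e\le\rho_e\partial_e\Phi+\rho_e^2\,\E[\Gamma_e;\cB^c]+b+(T\eta)^3 .
\]
Multiplying by $w_e/W_e$ and summing gives
\[
D\le I+\eta\,\E[M;\cB^c]+\bar mb+\bar m(T\eta)^3 .
\]
By Theorem~\ref{thm:echo}, the second term is at most
\[
\frac{\sqrt{20}\,\eps}{C_0L}\sqrt{I/\kappa}\le\frac{3\eps}{C_0L}\Bigl(I+\frac1\kappa\Bigr).
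\]
The third is at most $\eps/100$, and the fourth equals $\eps^2/(C_0L)$.
\end{proof}

\section{Distortion Bounds for the Exact Process}\label{sec:main}

\subsection{Main Theorem}

\begin{theorem}[SIS sparsification]\label{thm:main}
Let $G$ be an undirected weighted graph on $n$ vertices, let $T\ge1$ be an integer, and let $\eps,\delta\in(0,1/2]$. There is a random reweighted subgraph $H$ with
\[
O\!\left(\frac{(nT)^{3/2}}{\eps}\,\log^{7/2}\frac{nT}{\delta}\right)
\]
edges in expectation such that every scenario of horizon $T$ is $\eps$-preserved with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
If $\eps<n^{-1/2}$, take $H=G$. Otherwise use Definition~\ref{def:scheme} with \eqref{eq:eta1} and with $F=O(n\log n)$ from Lemma~\ref{lem:foster}. Then $\bar m=C_0^2(FT)^{3/2}L^2/\eps$, which is the stated size.

We interpolate between $G$ and $H$, in the manner of Lindeberg's replacement method. Fix $\beta$ and put $z=16L/\eps$. By \eqref{eq:small} and \eqref{eq:first}, $z\Delta_e\le\eps/8$ at all $\beta$-fast rates.

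\textbf{Step 1: Upper bound at one rate.}
Set
\[
\kappa_\theta=(1+\eps/2)(1-\theta)+\eps/2,\qquad r^\theta=\beta(H^\theta+\kappa_\theta w),\qquad Y_\theta=\Phi(r^\theta).
\]
Then $Y_0=\Phi((1+\eps)\beta G)$ and $Y_1\ge\Phi(\beta H)$. Stop the process at $\theta=1/2$ if $\cG$ fails. Until it is stopped, $r^\theta$ is $\beta$-fast: it dominates $\beta w/4$ for $\theta\le1/2$, and it dominates $\beta H^{1/2}$ afterwards.

The process $Y$ jumps by $\Delta_e$ at rate $w_e/W_e$, and between jumps it has derivative $-(1+\eps/2)I$. We use $e^x-1\le x(1+x)$ on $[0,1]$, together with \eqref{eq:upper}. The drift of $e^{zY}$, divided by $ze^{zY}$, is at most
\[
(1+\eps/8)D-(1+\eps/2)I\le\frac\eps8+\frac{\eps}{16\kappa_\theta L}.
\]
Since $\int_0^1d\theta/\kappa_\theta\le\log(1+2/\eps)\le L$, the right side integrates to at most $\eps/4$. By Dynkin's formula, $\E[e^{z(Y_1-Y_0)};\cG]\le e^{z\eps/4}$. Markov's inequality gives
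\begin{equation}\label{eq:onebeta}
\Pr\bigl[\cG,\ \Phi(\beta H)>\Phi((1+\eps)\beta G)+\eps/2\bigr]\le e^{-z\eps/4}=e^{-4L}.
\end{equation}

\textbf{Step 2: Lower bound at one rate.}
Now take $\kappa_\theta=(1-\eps)(1-\theta)$, so that $Y_0=\Phi((1-\eps)\beta G)$ and $Y_1=\Phi(\beta H)$. The rates are again $\beta$-fast until stopped. By $e^{-x}-1\le-x(1-x)$ and \eqref{eq:first}, the drift of $e^{-zY}$, divided by $ze^{-zY}$, is at most
\[
-(1-\eps/8)D+(1-\eps)I\le\eps/16 .
\]
Hence $\Pr[\cG,\ \Phi(\beta H)<\Phi((1-\eps)\beta G)-\eps/2]\le e^{-4L}$.

\textbf{Step 3: All rates.}
Fix an integer $0\le j\le\lceil2/\eps\rceil$, and let $\beta$ range over the values with $\Phi((1+\eps)\beta G)\le j\eps/2$. The events $\cG\cap\{\Phi(\beta H)>(j+1)\eps/2\}$ are nested, since $\Phi$ is monotone. Each has probability at most $e^{-4L}$ by \eqref{eq:onebeta}, so their union does too. On $\cG$ and outside these unions, the upper inequality in \eqref{eq:preserve} holds for every $\beta$.

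The lower inequality is handled in the same way. With Lemma~\ref{lem:fast}, the total failure probability is at most $(4/\eps+5)e^{-4L}\le\delta$.
\end{proof}

\begin{corollary}[Polylogarithmic horizons]\label{cor:polylog}
For any list of $n^{O(1)}$ scenarios of horizon $(\log n)^{O(1)}$, some reweighted subgraph with $\tO(n^{3/2}/\eps)$ edges $\eps$-preserves them all.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\delta=n^{-O(1)}$, a union bound and Markov's inequality.
\end{proof}

\begin{remark}[Running time]
Admissible $t_e$ can be found in $\tO(|E|)$ expected time, with unit-cost real arithmetic and sampling. Draw $j=\lceil\log_2(n^2/\delta)\rceil$ independent sets of lengths. For each, build a Thorup--Zwick oracle~\cite{tz}, which takes $\tO(|E|)$ expected time and overestimates distances by a factor $O(\log n)$. Let $t_e$ be the largest of the $j$ estimates for $e$. It falls below the median of $\dist_w(e)$ with probability at most $2^{-j}$. By Lemma~\ref{lem:foster}, $\E\sum_ew_et_e=O(jn\log^2n)$, so the size bound changes only by logarithmic factors.
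\end{remark}

\subsection{The Endemic State with Self-Infection}

A standard way to give the SIS process a nontrivial equilibrium is to allow infection from outside~\cite{vmc}. Let vertices recover at rate $1-g$ and become infected spontaneously at rate $g\in(0,1)$. For $S\subseteq V$, let $\Psi_S(r)$ be the stationary probability that $S$ contains an infected vertex.

\begin{theorem}[Nearly linear size with self-infection]\label{thm:self}
For every undirected weighted graph $G$, every $g\in(0,1)$ and $\eps,\delta\in(0,1/2]$, there is a random reweighted subgraph $H$ with $\tO(n/(\eps g)^2)$ edges in expectation that has the following property. For each $S\subseteq V$, with probability at least $1-\delta$, inequality \eqref{eq:preserve} holds for all $\beta$ with $\Psi_S$ in place of $\Phi_Q$.
\end{theorem}

\begin{proof}
Use \eqref{eq:eta2}, which gives the stated size. Independently of everything else, \emph{label} each mark and each point of $V\times\{0\}$ with probability $g$. Let the source be the set of labelled points, let the target be $S\times\{T\}$, and let $\Phi$ be the crossing probability. Then $\xi$ is the process with self-infection. While $\zeta_s$ is nonempty, it meets a labelled mark at rate at least $g$. So the initial state matters with probability at most $e^{-gT}$, and $|\Phi-\Psi_S|\le\eps$.

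Lemma~\ref{lem:first} uses only the backward process, so it holds for this source. We next prove \eqref{eq:upper}. Explore $\zeta$ in reversed time. Whenever a vertex enters it, reveal whether the mark or initial point that will end this stay is labelled. Stop at the first label. A crossing exists exactly when a label is found.

The expected number of entries is at most $1/g$. Arrows cause entries at rate $\cut_r(\zeta_s)\ge\kappa\beta\cut_G(\zeta_s)$. So if $X_e$ is the exposure of $e$ before the exploration stops, then
\[
\sum_e\beta w_e\E X_e\le\frac1{\kappa g}.
\]
If extra arrows on $e$ create a crossing, then either one of them is pivotal, or two are effective by the time the exploration stops. The first effective arrow occurs in time with probability at most $\rho_e\E X_e$. A second follows with conditional probability at most $T\eta$. Hence
\[
D\le I+\frac{T\eta}{\kappa g}=I+\frac{\eps^2}{C_0\kappa L},
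\]
which implies \eqref{eq:upper}.

Steps 1--3 of Theorem~\ref{thm:main} now apply unchanged. They give the claim with additive error $3\eps$. Replace $\eps$ by $\eps/3$.
\end{proof}

\section{Lower Bounds and Tightness}\label{sec:lower}

For a set $X$ with $\cut_G(X)>0$, put $s=1/\cut_G(X)$ and let $Q_X=(X\times[0,s],(V\setminus X)\times[0,s])$.

\begin{lemma}[Scenarios determine cuts]\label{lem:cuts}
If $\eps\le1/20$ and $H$ satisfies \eqref{eq:preserve} for $Q_X$ at $\beta=1$, then $\frac12\cut_G(X)\le\cut_H(X)\le2\cut_G(X)$.
\end{lemma}

\begin{proof}
We have $\Phi_{Q_X}(H)=1-\exp(-\cut_H(X)/\cut_G(X))$. By \eqref{eq:preserve}, this lies in $[0.56,0.71]$.
\end{proof}

\subsection{A Graph on Which Echoes Are Unavoidable}

Let $k$ be large, and put
\[
n=3k,\qquad T=\lceil3\log k\rceil,\qquad d=\frac1{20T},\qquad p=k^{-1/2}.
\]
The graph $G_k$ consists of a set $U$ of $k$ vertices and $k$ \emph{pairs} $\{v_i,v_i'\}$. Each edge $v_iv_i'$ has weight $10T$, and each edge $uv_i$ with $u\in U$ has weight $d/k$. A vertex of $U$ recovers quickly, whereas a pair can hold the infection for time $T$.

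Call a weighted graph $H$ on the same vertices \emph{comparable} if its cuts are within a factor $2$ of those of $G_k$ on the sets $\{u\}$, $\{v_i'\}$, $\{v_i,v_i'\}$ and $U$. Then each edge $v_iv_i'$ has weight at least $5T-2d\ge4T$, and all weights are at most $20T$.

Contract each pair to one node, and let $B$ be the resulting adjacency matrix, without loops. The row sums of $TB$ are at most $1/10$. Let $B_0$ be the block of $B$ from $U$ to the pairs. Its entries sum to at least $kd/2$. So if $H$ has $m$ edges, then
\begin{equation}\label{eq:frob}
\|B_0\|_F^2\ge k^2d^2/(4m).
\end{equation}

For $\theta\in[0,1]$, draw sets $S,S'\subseteq U$ as follows, independently for each $u\in U$. With probability $\theta$, one coin of bias $p$ decides the membership of $u$ in both sets. Otherwise two independent such coins are used. Let $\psi_H(\theta)$ be the mean of $\Phi_Q(H)$ for $Q=(S\times\{0\},S'\times\{T\})$. Thus $\psi_H(1)$ concerns infection at time $T$ of the seed set itself, and $\psi_H(0)$ concerns an unrelated set.

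\begin{lemma}[Sparse graphs favour the seed set]\label{lem:favour}
There are absolute constants $c_1,C_1>0$ such that, for large $k$, every comparable $H$ with $\|B_0\|_F^2\ge C_1$ satisfies
\[
\psi_H(1)\ge\min\bigl\{\tfrac12,\ \psi_H(0)+c_1p\|B_0\|_F^2\bigr\}.
\]
\end{lemma}

\begin{proof}
Write $X\rightsquigarrow Y$ if there is a path from $X\times\{0\}$ to $Y\times\{T\}$.

\textbf{Step 1: The derivative.}
For each $u$, remove $u$ from both $S$ and $S'$, and define
\begin{align*}
\alpha_u^+&=\Pr[u\rightsquigarrow u,\ u\not\rightsquigarrow S',\ S\not\rightsquigarrow u,\ S\not\rightsquigarrow S'],\\
\alpha_u^-&=\Pr[u\rightsquigarrow S',\ S\rightsquigarrow u,\ S\not\rightsquigarrow S'].
\end{align*}
The two laws for the coins at $u$ differ by $p(1-p)$ times a mixed second difference. For the crossing indicator, this difference has mean $\alpha_u^+-\alpha_u^-$. Therefore
\begin{equation}\label{eq:deriv}
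\psi_H'(\theta)=p(1-p)\sum_{u\in U}(\alpha_u^+-\alpha_u^-).
\end{equation}

\textbf{Step 2: The positive terms.}
Fix $u$ and a pair $P$. Require the following.
\begin{enumerate}[label=(\roman*),nosep]
\item Apart from arrows inside $P$, exactly two arrows touch $\{u\}\cup P$. One goes from $u$ to $P$ during $[0,1]$, and one goes from $P$ to $u$ during $[T-1,T]$.
\item There are no marks on $\{u\}\cup P$ during $[0,2]\cup[T-2,T]$.
\item There are arrows in both directions inside $P$ during each of $[1,2]$ and $[T-2,T-1]$.
\item There is a path inside $P$ from time $2$ to time $T-2$.
\end{enumerate}
These events are independent. The first has probability at least $e^{-8dT}B_{uP}^2$, and the next two have probability at least a constant. For (iv), start with both vertices of $P$ infected. The expected number of drops to one infected vertex is at most $2T$. Each drop leads to extinction before reinfection with probability at most $1/(1+4T)$. So (iv) has probability at least $1/2$.

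On these events $u\rightsquigarrow u$, and $\{u\}\cup P$ exchanges no arrow with the other vertices. Independently, the other vertices carry no crossing with probability at least $1-\psi_H(\theta)$. The events for different pairs $P$ are disjoint. Hence
\[
\sum_u\alpha_u^+\ge c\,(1-\psi_H(\theta))\,\|B_0\|_F^2 .
\]

\textbf{Step 3: The negative terms.}
The process restricted to $U$ has expected size at most $ke^{-(1-2d)T}\le1/k$ at time $T$. So paths that stay in $U$ throughout $[0,T]$ contribute at most $1$ to $\sum_u\alpha_u^-$.

For $x,y\in U$, let $Z_{xy}$ be the sum, over all walks from $x$ to $y$ in the contracted graph that visit a pair, of the product of the entries of $TB$ along the walk. The matrix $Z$ is symmetric, with row sums at most $\sum_{j\ge2}10^{-j}=1/90$. Split each walk at its first step into a pair. Since $\|\sum_{j\ge0}(TB)^j\|_2\le10/9$, we get $\|Z\|_F\le2T\|B_0\|_F$.

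On the event defining $\alpha_u^-$, the two paths are disjoint, since otherwise they would give a crossing. In particular they use distinct arrows. By Mecke's formula, the probability that two such paths exist and both visit a pair is at most
\[
\E\sum_{x\in S}\sum_{y\in S'}Z_{xu}Z_{uy}\le p\sum_xZ_{xu}^2+\frac{p^2}{90^2}.
\]
Thus $\sum_u\alpha_u^-\le4pT^2\|B_0\|_F^2+2$.

\textbf{Step 4: Conclusion.}
We have $pT^2\to0$. So for suitable $c_1,C_1$ and large $k$, \eqref{eq:deriv} gives $\psi_H'(\theta)\ge c_1p\|B_0\|_F^2$ whenever $\psi_H(\theta)\le1/2$. The lemma follows.
\end{proof}

\begin{lemma}[The dense graph does not]\label{lem:dense}
For large $k$, $\beta\in[1/2,2]$ and $\eps\le1/2$,
\[
\psi_{\beta G_k}(0)\le\tfrac1{50},\qquad
\psi_{\beta G_k}(1)\le\psi_{\beta G_k}(0)+p,\qquad
\psi_{(1+\eps)G_k}(0)-\psi_{(1-\eps)G_k}(0)\le2\eps T .
\]
\end{lemma}

\begin{proof}
The graph $\beta G_k$ is comparable. All entries of its matrix $Z$ are equal, so they are at most $1/(90k)$. Hence $\psi(0)\le p^2k/90+1/k\le1/50$. Also $\alpha_u^+\le Z_{uu}+e^{-T}\le1/k$, so \eqref{eq:deriv} gives the second bound.

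For the third, obtain $(1-\eps)G_k$ from $(1+\eps)G_k$ by deleting each arrow independently with probability at most $2\eps$. The loss is at most $2\eps\,\E N$, where $N$ is the least number of arrows on a crossing, or $0$ if there is none.

A crossing with $j$ visits to pairs uses $2j$ arrows between nodes. The expected number of such sequences of arrows from $S$ to $S'$ is at most $p^2k\,100^{-j}=100^{-j}$. Each visit can be routed to enter every mark-free interval of the pair at most once. There are $2+2T$ such intervals on average, independently of the arrows. So $\E N\le\sum_j j(4+2T)100^{-j}\le T$.
\end{proof}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $n=3k$ be large, and let $n^{-1/2}\le\eps\le1/20$. There is a list of $O(n^4)$ scenarios of horizon $O(\log n)$ with the following property. Every undirected weighted graph $H$ on the vertices of $G_k$ that satisfies \eqref{eq:preserve} for the whole list, even just at $\beta=1$, has
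\[
\Omega\!\left(\frac{n^{3/2}}{\eps\log^3n}\right)
\]
edges.
\end{theorem}

\begin{proof}
Include the scenarios $Q_X$ for the sets $X$ in the definition of comparability. They have horizon at most $20T$, and they force $H$ to be comparable by Lemma~\ref{lem:cuts}.

Add $n^4$ independent samples of $(S\times\{0\},S'\times\{T\})$ for each of $\theta=0$ and $\theta=1$. We claim that, for some outcome, the two sample means are within $\eps$ of $\psi_H(0)$ and $\psi_H(1)$ for every $H$ with weights in $[0,20T]$. Indeed, $\Phi$ is $2T$-Lipschitz in the $\ell_1$ norm of the weights, and this cube has an $\eps/(8T)$-net of size $\exp(O(n^2\log n))$. At each net point, Hoeffding's inequality bounds the probability of an error above $\eps/2$ by $2\exp(-n^3/2)$. A union bound proves the claim. Fix such an outcome.

Averaging \eqref{eq:preserve} over the samples gives
\[
\psi_H(1)\le\psi_{(1+\eps)G_k}(1)+3\eps,\qquad \psi_H(0)\ge\psi_{(1-\eps)G_k}(0)-3\eps .
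\]
By Lemma~\ref{lem:dense} and $p\le2\eps$, we have $\psi_H(1)<1/2$ and $\psi_H(1)-\psi_H(0)\le3\eps T$. Lemma~\ref{lem:favour} then gives
\[
\|B_0\|_F^2\le\max\{C_1,\,3\eps T/(c_1p)\}=O(\eps T\sqrt k).
\]
By \eqref{eq:frob}, $m=\Omega(k^{3/2}/(\eps T^3))$.
\end{proof}

\subsection{Dependence on the Horizon}

\begin{proposition}[Long horizons]\label{prop:horizon}
Let $200\le T\le n$ and $\eps\le1/20$. There are a weighted graph on $n$ vertices and $O(n^2)$ scenarios of horizon $T$ such that every reweighted subgraph that $\eps$-preserves them has $\Omega(nT)$ edges.
\end{proposition}

\begin{proof}
Put $j=\lfloor T/100\rfloor$. Take $\lfloor n/(2j)\rfloor$ disjoint copies of $K_{j,j}$ with all weights $1/T$, and leave any other vertices isolated. The scenarios $Q_{\{u\}}$ force all weighted degrees of $H$ to be at most $a=2j/T\le1/50$.

For each edge $uv$ and each order of its ends, add the scenario $(\{u\}\times[0,T],\{v\}\times[0,T])$. At $\beta=1$, its probability on $H$ must be at least $1-e^{-0.95}-0.05>1/2$. If $uv$ is absent from $H$, a crossing needs at least three arrows. The expected number of paths with $i$ arrows from $\{u\}\times[0,T]$, counted up to their last arrow, is at most $Ta^i$. So the number of absent edges at $u$ is at most $2Ta^3/(1-a)<j/2$.
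\end{proof}

\section{Comparison with Laplacian Sparsification}\label{sec:comparison}

The guarantees studied in~\cite{ss,steier} can be added to ours at no asymptotic cost. Let $G$ be connected, with Laplacian $L_G$, adjacency matrix $A_G$, Perron eigenpair $(\lambda_1,\varphi)$ and effective resistances $R_e$.

\begin{proposition}[Spectral guarantees]\label{prop:spectral}
For each edge $e=uv$, increase $t_e$ by
\[
R_e+\frac1{\lambda_1}\Bigl(\frac{\varphi_u}{\varphi_v}+\frac{\varphi_v}{\varphi_u}\Bigr).
\]
This keeps $(t_e)$ admissible and increases $\sum_ew_et_e$ by $2n-1$. If $\eta\le\eps^2/(C_0L)$, then with probability at least $1-\delta$,
\[
(1-\eps)L_G\preceq L_H\preceq(1+\eps)L_G\qquad\text{and}\qquad|\lambda_1(A_H)-\lambda_1|\le\eps\lambda_1 .
\]
\end{proposition}

\begin{proof}
The increase is computed from Foster's theorem and $A_G\varphi=\lambda_1\varphi$. Each copy has leverage $W_eR_e\le\eps^2/(C_0L)$. The Laplacian bound is then the usual consequence of the matrix Chernoff inequality~\cite{ss,tropp}, with Poisson counts treated as limits of binomial counts.

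The sum $(A_H\varphi)_u$ has mean $\lambda_1\varphi_u$, and each copy adds at most $\eps^2\lambda_1\varphi_u/(C_0L)$ to it. By the scalar Chernoff bound and a union bound, $A_H\varphi$ lies entrywise between $(1-\eps)\lambda_1\varphi$ and $(1+\eps)\lambda_1\varphi$. The Collatz--Wielandt inequalities finish the proof.
\end{proof}

Taking $\eta=\eps^2/(C_0L)$ preserves both the Laplacian and the mean-field threshold with $\tO(n/\eps^2)$ edges. The next corollary shows that this is not enough for the exact process.

\begin{corollary}[Failure of small Laplacian sparsifiers]\label{cor:fail}
For large $k$, let $H$ be any $(1\pm\frac12)$-Laplacian sparsifier of $G_k$ with at most $cn^{3/2}/\log^2n$ edges. Infect a random subset of $U$ of density $p$. On $H$ at rate $1$, this set contains an infected vertex at time $T$ with probability at least $1/2$. On $G_k$, even at rate $2$, the probability is at most $1/40$.
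\end{corollary}

\begin{proof}
A Laplacian sparsifier preserves cuts, so $H$ is comparable. For small $c$, \eqref{eq:frob} gives $c_1p\|B_0\|_F^2\ge1/2$. Apply Lemmas~\ref{lem:favour} and~\ref{lem:dense}.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

\subsection{Implications for Epidemic Modeling}

Over short horizons, every sufficiently dense network can be thinned by a polynomial factor with a guarantee for the stochastic SIS process. The nearly linear sizes familiar from spectral sparsification are too small in general. Corollary~\ref{cor:fail} identifies the risk: a sparsified network can greatly overstate recurrence in the group where an outbreak began. For endemic prevalence under steady importation, Theorem~\ref{thm:self} shows that nearly linear size is safe when $1/g$ and $1/\eps$ are polylogarithmic.

\subsection{Open Questions}

Our lower bound uses source and target sets of about $\sqrt n$ vertices.

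\begin{openproblem}
Over polylogarithmic horizons and for fixed $\eps$, do $\tO(n)$ edges suffice for all scenarios with one initial case and one target vertex?
\end{openproblem}

Three further questions remain.
\begin{enumerate}[label=(\arabic*),nosep]
\item \textbf{The horizon.} For fixed $\eps$ and $\log n\ll T\le n$, the optimal size of a subgraph lies between $\max\{n^{3/2},nT\}$ and $(nT)^{3/2}$, up to logarithms. What is its exact order?
\item \textbf{Extinction times.} Proposition~\ref{prop:horizon} uses a persistent source. Can survival probabilities from an initial set be preserved with a size independent of $T$?
\item \textbf{Directed sparsifiers.} Sampling the two directions of an edge independently removes the echo used in Lemma~\ref{lem:favour}. Does this allow nearly linear size?
\end{enumerate}

\subsection{Scope}

The guarantees hold for scenarios fixed before sampling, and their errors are additive. Theorem~\ref{thm:main} gives no saving once $T$ reaches about $n^{1/3}$, so it does not address exponentially long metastable lifetimes. The lower bounds are worst-case statements about weighted graphs, and particular networks may admit much smaller sparsifiers.

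\begin{thebibliography}{99}
\bibitem{addjs} I. Alth\"ofer, G. Das, D. Dobkin, D. Joseph and J. Soares. On sparse spanners of weighted graphs. \emph{Discrete Comput. Geom.} 9 (1993), 81--100.
\bibitem{ffg} W. Feng, Y. Fu and H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.
\bibitem{fjzbm} E. Fitz-Gibbon, M. Jerdee, Y. Zhang, R. Braun and C. Moore. Dynamics-preserving graph sparsification. arXiv:2611.23176, 2026.
\bibitem{harris} T. E. Harris. Additive set-valued Markov processes and graphical methods. \emph{Ann. Probab.} 6 (1978), 355--378.
\bibitem{lp} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{liggett} T. M. Liggett. \emph{Stochastic Interacting Systems: Contact, Voter and Exclusion Processes}. Springer, 1999.
\bibitem{mercier} A. M. Mercier. Contagion-preserving network sparsifiers: exploring epidemic edge importance utilizing effective resistance. arXiv:2101.11818, 2021.
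\bibitem{msm} A. M. Mercier, S. V. Scarpino and C. Moore. Effective resistance against pandemics: mobility network sparsification for high-fidelity epidemic simulations. \emph{PLOS Comput. Biol.} 18 (2022), e1010650.
\bibitem{parchas} P. Parchas, N. Papailiou, D. Papadias and F. Bonchi. Uncertain graph sparsification. arXiv:1611.04308, 2016.
\bibitem{pcr} B. Pereira, F. X. Costa and L. M. Rocha. Distance backbones optimize spreading dynamics and centrality ranks in the sparsification of complex networks. arXiv:2603.14564, 2026.
\bibitem{ssm} M. Shrestha, S. V. Scarpino and C. Moore. Message-passing approach for recurrent-state epidemic models on networks. \emph{Phys. Rev. E} 92 (2015), 022821.
\bibitem{ss} D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.} 40 (2011), 1913--1926.
\bibitem{steier} J. Steier. Adjacency spectral radius under Laplacian sparsification: deterministic and probabilistic bounds. arXiv:2606.07459, 2026.
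\bibitem{tz} M. Thorup and U. Zwick. Approximate distance oracles. \emph{J. ACM} 52 (2005), 1--24.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012), 389--434.
\bibitem{vmc} P. Van Mieghem and E. Cator. Epidemics in networks with nodal self-infection and the epidemic threshold. \emph{Phys. Rev. E} 86 (2012), 016116.
\end{thebibliography}

\end{document}
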